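# Every Compact Model has a Provably Rate-Optimal Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian learner fixes its prior before it knows the sample size or the true distribution. Many priors then learn slowly or not at all, and general constructions of good priors require a special loss and control of likelihood ratios. We ask whether a good estimator always implies a good prior, and answer this for i.i.d. data. For every model that is compact in total variation and every metric loss with vanishing minimax risk, there is one prior whose ordinary posterior attains the minimax rate at every parameter and every sample size, up to universal constants in the error and the sample size. If the model is only totally bounded, the sharp price is a factor $\log\log n$ in the sample size. For countable unions of totally bounded models, a consistent estimator exists if and only if some discrete prior has a posterior that is consistent everywhere. No Kullback–Leibler or bracketing condition is imposed.

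## 1 Introduction

Bayesian updating is a standard way to learn from data, and it also describes the ideal behavior of a sequence model pretrained on a distribution of tasks (Xie et al., 2022; Müller et al., 2022). In both uses, one prior must serve all sample sizes. Doob (1949) showed that the posterior is consistent for almost every parameter drawn from that prior. The exceptional set, however, can be large and can contain natural distributions (Freedman, 1963; Diaconis and Freedman, 1986).

These failures concern particular priors. They leave a question about the method itself: *if some estimator learns a quantity at a given rate, must there be a prior whose posterior does so too?*

Existing answers depend on the loss. Ryabko (2010, 2018) gave a positive answer for cumulative log loss on finite alphabets, and listed other losses and infinite alphabets as open directions. For Hellinger loss, optimal priors are known under bracketing conditions (Ghosal et al., 2000). Losses such as the supremum norm have needed separate arguments. The obstacle is that adding a component to a mixture barely harms its cumulative log loss, whereas one wrong component can take over its posterior at a given sample size.

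We settle the question for i.i.d. observations from totally bounded models, on arbitrary sample spaces and under arbitrary metric losses.

- **Compact models have rate-optimal priors.** One prior attains the minimax rate uniformly over parameters and sample sizes, with no logarithmic loss.
- **Doob's exceptional set can be made empty.** On countable unions of totally bounded models, a consistent estimator yields an everywhere consistent posterior. Adaptive almost-sure rates transfer with a factor of two.
- **Without compactness, the price is an iterated logarithm.** A factor $\log\log n$ in the sample size suffices for every totally bounded model. It is necessary for a Gaussian mean restricted to the rationals.

Section 2 gives the setup, Section 3 states and explains the guarantees, and Section 4 discusses their limits. Complete proofs are in the appendices.

### 1.1 Related Work

*(A) Posterior contraction.* The standard theory combines tests with prior mass on Kullback–Leibler neighborhoods (Schwartz, 1965; Ghosal et al., 2000). Kleijn (2021) replaces the mass condition by remote contiguity. The closest existence result is that of Ghosal et al. (2000, Section 3), whose prior attains a Hellinger rate determined by bracketing entropy. Giné and Nickl (2011), Castillo (2014), and Hoffmann et al. (2015) treat other losses under additional structure. Baraud and Birgé (2020) and Baraud (2024) avoid likelihood-ratio conditions by changing the updating rule. We keep Bayes' rule and compare directly with the minimax risk. To our knowledge, no earlier theorem does this for all compact models, even for Hellinger loss.

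*(B) Universality of mixtures.* Ryabko (2018) matches any predictor of a family of finite-alphabet processes up to $8\log n+O(\log\log n)$ cumulative log loss. Yang and Barron (1999) obtain optimal density estimators by averaging posterior predictives over time, with a prior depending on $n$. Classical least favorable priors also depend on $n$. Our guarantees concern the posterior itself, without time averaging.

*(C) Proof techniques.* Using a fixed point to turn an average guarantee into a pointwise one goes back to Levin's neutral measure (Levin, 1976; Gács, 2005). Moving mass between nearby points, one scale at a time, appears in the construction of doubling measures by Vol'berg and Konyagin (1987). Our construction combines these ideas by making the notion of nearness part of the fixed point.

## 2 Statistical Setup and Posterior Loss

### 2.1 Data-generating process

**Definition 2.1 (Model and target).** A *model* is a nonempty set $\Theta$ of probability measures with densities $p_\theta$ relative to a $\sigma$-finite measure $\lambda$. Topological terms refer to the total variation (TV) metric on $\Theta$. A *target* is any map $\psi$ from $\Theta$ to a separable metric space $(E,d)$.

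Under $P_\theta$, the observations $X_1,X_2,\ldots$ are i.i.d. with law $\theta$. We abbreviate $d(y,\psi(\theta))$ to $d(y,\theta)$, and $d(\psi(\theta'),\psi(\theta))$ to $d(\theta',\theta)$. An estimator $T_n$ is a measurable $E$-valued function of $X_{1:n}$. The minimax risk
$$R_n=\inf_{T_n}\sup_{\theta\in\Theta}\mathbb E_\theta\,d(T_n,\theta)$$
is nonincreasing in $n$.

Write $p_\theta^n$ for the product density. A prior $\Pi$ has marginal density and posterior
$$m_n=\int p_\theta^n\,\Pi(d\theta),\qquad \Pi_n(d\theta)=\frac{p_\theta^n(X_{1:n})}{m_n(X_{1:n})}\,\Pi(d\theta).$$
Our priors are either discrete or Borel measures on a compact $\Theta$. In the second case we use jointly measurable densities, which exist by separability. Every prior we construct satisfies $0<m_n<\infty$ almost surely under every $P_\theta$, so no result relies on choosing a version of the posterior.

### 2.2 Error decomposition via a reference estimator

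For any estimator $T$, the posterior loss satisfies
$$L_n(\theta):=\int d(\theta',\theta)\,\Pi_n(d\theta')\le\underbrace{d(T,\theta)}_{\text{estimation error}}+\underbrace{\int d(T,\theta')\,\Pi_n(d\theta')}_{\text{posterior disagreement}}.\tag{1}$$
If $T$ uses at most $n$ observations and $\theta$ is drawn from $\Pi$, the two terms have the same mean. The task is to choose $\Pi$ so that the second term is small at every fixed $\theta$ and every $n$.

## 3 Theoretical Guarantees

### 3.1 One prior attains the minimax rate on a compact model

**Theorem 3.1 (Rate-optimal prior).** Let $\Theta$ be compact and suppose $0<R_n\to0$. There is a prior such that, for all $n\ge2$, $\theta\in\Theta$, and $\delta\in(0,1)$,
$$P_\theta\bigl(L_n(\theta)>C\delta^{-13}R_{\lceil n/4\rceil}\bigr)\le\delta,$$
where $C$ is a universal constant.

By Markov's inequality, the same prior satisfies
$$\sup_\theta\mathbb E_\theta\,\Pi_n\{\theta':d(\theta',\theta)>M_nR_{\lceil n/4\rceil}\}\to0\quad\text{for every }M_n\to\infty.$$
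For rates of the form $n^{-a}(\log n)^b$, we have $R_{\lceil n/4\rceil}\asymp R_n$. For $\psi(\theta)=\theta$ and TV loss, convexity bounds the error of the posterior predictive by $L_n(\theta)$. That predictor is therefore rate-optimal at each sample size.

One prior can also serve finitely many targets (Appendix B.6). For example, a closed Hölder ball of densities on a cube, with any positive smoothness and no lower bound on the densities, has a prior that is simultaneously rate-optimal in $L^1$, in $L^\infty$, and for $\int p_\theta^2$.

**Why mass is moved rather than added.** Call a parameter a *violator* at scale $k$ if its data produce large posterior disagreement at $n\asymp2^k$. Adding prior mass to violators requires weights summable over $k$, which leads to an iterated logarithm. We instead move mass to violators from parameters with similar diagnostics at earlier scales. The data at scale $k$ estimate those diagnostics accurately. Bayes' rule then shows that violators can hold only a small fraction of the nearby mass, while the construction gives them a substantial fraction. At a fixed point, no significant violation remains.

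### 3.2 Adaptation and consistency transfer to the posterior

**Theorem 3.2 (Adaptation).** Let $\Theta=\bigcup_{r\ge1}\Theta_r$, with each $\Theta_r$ nonempty and totally bounded. Let $\varepsilon_r(n)\to0$ be nonnegative rates such that, of any two, one is eventually at most the other. Suppose one estimator sequence satisfies, for every $r$,
$$\eta_r(N):=\sup_{\theta\in\Theta_r}P_\theta\bigl(\exists n\ge N:\ d(T_n,\theta)>\varepsilon_r(n)\bigr)\xrightarrow[N\to\infty]{}0.\tag{2}$$
Then one discrete prior satisfies, for every $r$,
$$\sup_{\theta\in\Theta_r}\mathbb E_\theta\sup_{n\ge N}\Pi_n\{\theta':d(\theta',\theta)>2\varepsilon_r(n)\}\xrightarrow[N\to\infty]{}0.\tag{3}$$

**Theorem 3.3 (Consistency everywhere).** Let $\Theta$ be a countable union of totally bounded sets. The following are equivalent.

1. Some estimator sequence converges in probability to $\psi(\theta)$ under every $P_\theta$.
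2. Some discrete prior satisfies $\Pi_n\{\theta':d(\theta',\theta)>\xi\}\to0$, $P_\theta$-almost surely, for every $\theta$ and every $\xi>0$.

**No continuity or uniform tests are needed.** Theorem 3.3 covers every model on a finite alphabet, every subset of a TV-continuous family indexed by $\mathbb R^p$, and Hölder densities of unknown smoothness on a cube. The target may be discontinuous, as in model selection.

### 3.3 A sharp iterated-logarithm price without compactness

**Theorem 3.4 (Totally bounded models).**

- **Uniform upper bound.** Let $\Theta$ be totally bounded with $0<R_n\to0$, and put $m(n)=\lfloor n/(40\log\log n)\rfloor$. Some discrete prior satisfies
$$\sup_\theta\mathbb E_\theta\sup_{n\ge N}\Pi_n\{\theta':d(\theta',\theta)>48R_{m(n)}\}\xrightarrow[N\to\infty]{}0.$$
- **Matching lower bound.** For the model $\{\mathcal N(\theta,1):\theta\in\mathbb Q\cap[0,1]\}$, where $R_n\le n^{-1/2}$, every prior satisfies
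$$\limsup_n\ \sup_\theta\ \mathbb E_\theta\,\Pi_n\Bigl\{\theta':|\theta'-\theta|>\tfrac14\sqrt{\log\log n/n}\Bigr\}=1.$$

**Atoms cause the loss.** An atom competes with different neighbors at infinitely many scales. Their prior masses are summable, so some of them are too light. On a compact model, mass can spread to limit points and avoid this obstruction.

### 3.4 A guarantee for every dominated model

**Theorem 3.5 (No total boundedness).** Let $\Theta$ be any model. Suppose $P_\theta(d(T_n,\theta)>\varepsilon_n)\le K(\theta)n^{-6}$ for all $n$ and $\theta$, where $K:\Theta\to[1,\infty)$. Some discrete prior satisfies, for all $\theta$ and $N$,
$$\mathbb E_\theta\sup_{n\ge N}\Pi_n\{\theta':d(\theta',\theta)>2\varepsilon_n\}\le14K(\theta)/N.$$

Consequently, if $0<R_n\to0$, some prior attains the minimax rate with an $O(\log n)$ loss in sample size. Also, every consistently estimable label with countably many values has an everywhere consistent posterior.

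## 4 Conclusion and Discussion

On compact i.i.d. models, using Bayes' rule with one fixed prior costs only constants in the minimax rate, whatever the metric loss. On totally bounded models, it costs an iterated logarithm in the worst case.

**The results establish existence.** The priors depend on the model and on a reference estimator. We give no efficient procedure for computing them.

**Some extensions remain open.** Theorem 3.1 bounds the loss in probability rather than in expectation, and Theorem 3.2 adapts to countably many classes. For arbitrary dominated models, we do not know whether $\log n$ can be reduced to $\log\log n$, or whether Theorem 3.3 extends beyond discrete targets.

## Appendix A. Conventions and Basic Lemmas

The letters $c,C$ denote positive universal constants that may change between occurrences. A prior may be left unnormalized, since this does not affect its posterior. We use the Schauder–Tychonoff theorem: a continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. We also use three elementary facts.

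- **(F1)** For a $[0,1]$-valued function $H$ of $n$ observations, $|\mathbb E_\theta H-\mathbb E_{\theta'}H|\le n\,\mathrm{TV}(\theta,\theta')$.
- **(F2)** If a prior charges every nonempty open set, then $m_n>0$ almost surely under every $P_\theta$. Indeed, $P_\theta(m_n=0)$ vanishes for prior-almost every $\theta$ and is continuous by (F1).
- **(F3)** If $b^j\to b$ and $m^j\to m$ in $L^1(\lambda^n)$, and $m>0$ almost surely under $P_\theta$, then $b^j/m^j\to b/m$ in $P_\theta$-probability.

**Lemma A.1 (Continuity of the target).** If $\theta_j\to\theta$ and $T_n$ is uniformly consistent on $\{\theta,\theta_1,\theta_2,\ldots\}$, then $d(\theta_j,\theta)\to0$.

*Proof.* Given $\xi>0$, fix $n$ at which all error probabilities at radius $\xi$ are below $1/4$. By (F1), for large $j$ the events $\{d(T_n,\theta_j)\le\xi\}$ and $\{d(T_n,\theta)\le\xi\}$ both have $P_\theta$-probability above $1/2$. They intersect, so $d(\theta_j,\theta)\le2\xi$. ∎

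**Lemma A.2 (Weighted maximal inequality).** Let $\pi$ be a finite prior and $I$ a finite interval of sample sizes. For $n\in I$, let $\ell_n(\theta)\ge0$ be jointly measurable in $(X_{1:n},\theta)$, and put $Z_n=\int\ell_n\,d\Pi_n$. If $u\ge0$ depends on the first $\min I$ observations, then for $t>0$,
$$t\int\mathbb E_\theta\Bigl[u\,\mathbf 1\{\max_{n\in I}Z_n>t\}\Bigr]\pi(d\theta)\le\int\mathbb E_\theta\Bigl[u\max_{n\in I}\ell_n(\theta)\Bigr]\pi(d\theta).$$

*Proof.* Let $\tau$ be the first $n\in I$ with $Z_n>t$. Bayes' formula gives
$$\int\mathbb E_\theta[u\mathbf 1\{\tau=n\}Z_n]\,\pi(d\theta)=\int\mathbb E_\theta[u\mathbf 1\{\tau=n\}\ell_n(\theta)]\,\pi(d\theta).$$
Sum over $n\in I$. ∎

**Lemma A.3 (Median of estimates; see Hsu and Sabato, 2016).** Suppose each of $b$ independent estimates is within $\varepsilon$ of $\psi(\theta)$ with probability at least $3/4$. A rule not depending on $\varepsilon$ selects one within $3\varepsilon$ with probability at least $1-e^{-b/8}$.

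*Proof.* Select the estimate with the smallest closed ball around it containing more than half of the estimates. By Hoeffding's inequality, more than half are $\varepsilon$-accurate with the stated probability. The selected ball then has radius at most $2\varepsilon$ and contains an accurate estimate. ∎

## Appendix B. The Rate-Optimal Prior: Proof of Theorem 3.1

### B.1 Diagnostics

By Lemma A.1, $\psi$ is continuous. Thus $\psi(\Theta)$ is bounded and every $R_n$ is finite. For $k\ge0$, choose an estimator $T^{(k)}$ based on $X_{1:2^k}$ with risk at most $\rho_k=2R_{2^k}$ on $\Theta$. We may take it bounded: replacing it by a fixed $y_0\in\psi(\Theta)$ whenever $d(T^{(k)},y_0)>2\operatorname{diam}\psi(\Theta)$ never increases the loss.

For $i\ge1$, put $\delta_i=2^{-i}$ and $M_i=C_0\delta_i^{-13}$. The constant $C_0\ge1$ is fixed at the end, and the constants in B.2–B.5 do not depend on it. For a prior with full support, define
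$$\ell_{k,i}(\theta)=\frac{d(T^{(k)},\theta)}{M_i\rho_k},\qquad H_{k,i}=\min\Bigl\{1,\ \max_{2^{k+1}\le n<2^{k+2}}\int\ell_{k,i}\,d\Pi_n\Bigr\},$$
with $H_{k,i}=1$ where a posterior is undefined. We will find a prior for which
$$\mathbb E_\theta H_{k,i}\le3\delta_i\quad\text{for all }\theta\in\Theta,\ k\ge0,\ i\ge1.\tag{4}$$

Let $S_{k,i}\subset\Theta$ be a finite $\delta_i2^{-k-2}$-net, and let $S$ be the union of these nets. Enumerate the sets $\{p_\theta>p_{\theta'}\}$, for $\theta,\theta'\in S$, as $A_0,A_1,\ldots$, repeating if necessary. Since $S$ is dense, their probabilities separate the points of $\Theta$. By compactness, the metric
$$h(\theta,\theta')=\sum_{j\ge0}2^{-j/4}|\theta(A_j)-\theta'(A_j)|$$
induces the topology of $\Theta$. Put $H_{j,0}=\mathbf 1\{X_1\in A_j\}$.

### B.2 A Markov chain that moves prior mass

Let $\mathcal V$ be the set of arrays $v_{j,i}(\theta)\in[0,1]$, indexed by $j,i\ge0$ and $\theta\in S$, with $v_{j,0}(\theta)=\theta(A_j)$. This set is convex, compact, and metrizable in the product topology. We regard $v_{j,i}(\theta)$ as a guess for $\mathbb E_\theta H_{j,i}$. Define
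$$\|y\|_k=\sum_{j\le k}\sum_{i\ge0}2^{(k-j)/4-i}|y_{j,i}|,\qquad D_k(\theta,\theta')=\|v(\theta)-v(\theta')\|_k.$$
For $l\ge k$,
$$D_k\le2^{-(l-k)/4}D_l,\qquad h\le2^{-k/4}(D_k+C).\tag{5}$$

For $k\ge0$, $i\ge1$, and $\theta\in S_{k,i}$, set
$$g_{k,i}(\theta)=(v_{k,i}(\theta)-\delta_i)_+,\qquad \bar g_{k,i}=\max_{S_{k,i}}g_{k,i},$$
$$F_{k,i}(y)=\max_{\theta\in S_{k,i}}g_{k,i}(\theta)\,e^{-\|y-v(\theta)\|_k}.$$
Write $F_{k,i}(\theta')$ for $F_{k,i}(v(\theta'))$. When $\bar g_{k,i}>0$, define a probability vector on $S_{k,i}$ by
$$\omega_{k,i}(\theta\mid\theta')\ \propto\ \Bigl(g_{k,i}(\theta)e^{-D_k(\theta,\theta')}-\tfrac12F_{k,i}(\theta')\Bigr)_+.$$

Draw $Y_{-1}$ from a fixed distribution charging every point of $S$. At step $k=0,1,\ldots$, obtain $Y_k$ from $Y_{k-1}=\theta'$ as follows.

1. Choose type $i\ge1$ with probability $\delta_i/2$. With the remaining probability $1/2$, stay at $\theta'$.
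2. If $\bar g_{k,i}=0$, stay. Otherwise propose $\theta\sim\omega_{k,i}(\cdot\mid\theta')$.
3. Move to $\theta$ with probability $\bar g_{k,i}e^{-D_k(\theta,\theta')}$, and otherwise stay.

The transition probabilities are continuous in $v$. At $\bar g_{k,i}=0$, continuity follows from the factor $\bar g_{k,i}$ in the acceptance probability. Dominated convergence and Scheffé's lemma show that the law of each $Y_k$ is continuous from $\mathcal V$ to $\ell^1(S)$.

Put $J_l=D_l(Y_{l-1},Y_l)$ and $\Delta_k=\sum_{l\ge k}2^{-(l-k)/4}J_l$. By (5),
$$D_k(Y_{k-1},Y_l)\le\Delta_k,\qquad D_k(Y_k,Y_l)\le\Delta_{k+1}\qquad(l\ge k).\tag{6}$$

**Lemma B.1 (Later moves are small).** Conditionally on the history before step $k$,
$$\mathbb E\,e^{\Delta_k}\le C,\qquad \Pr(\Delta_k\le\xi)\ge c\,\xi^4\quad(0<\xi\le1).$$

*Proof.* The acceptance probability cancels $e^{J_l}$, so $\mathbb E[e^{J_l}\mid\text{past}]\le3/2$. Jensen's inequality gives $\mathbb E[e^{aJ_l}\mid\text{past}]\le(3/2)^a$ for $0\le a\le1$. Iterating and summing the geometric exponents proves the first bound.

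For the second, the chain stays put for $s$ steps with probability at least $2^{-s}$. On that event, $\Delta_k=2^{-s/4}\Delta_{k+s}$ has conditional mean at most $C2^{-s/4}$. Take the least $s$ making this at most $\xi/2$, and apply Markov's inequality. ∎

### B.3 The limit prior and its fixed point

By (5) and (6), $h(Y_k,Y_l)\le2^{-k/4}(\Delta_{k+1}+C)$ for $l\ge k$. This tends to zero almost surely, because $2^{-(k+1)/4}\Delta_{k+1}$ is a tail of the convergent series $\Delta_0$. Hence $Y_k$ converges to some $Y_\infty\in\Theta$. Let $\Pi^v$ be its law.

We have $\mathbb E\,h(Y_k,Y_\infty)\le C2^{-k/4}$ uniformly in $v$, so $v\mapsto\Pi^v$ is weakly continuous. Each $\Pi^v$ also has full support. Indeed, for any $\theta\in S$ and any $k$, there is positive probability that the chain starts at $\theta$, stays there through step $k$, and has $\Delta_{k+1}\le1$. It then ends within $C2^{-k/4}$ of $\theta$ in the metric $h$.

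For $n\ge2^k$, the maps $\theta'\mapsto p_{\theta'}^n$ and $\theta'\mapsto\ell_{k,i}(\theta')p_{\theta'}^n$ are continuous from the compact set $\Theta$ to $L^1(\lambda^n)$. Their integrals therefore converge in $L^1$ when priors converge weakly. By (F2), (F3), and bounded convergence, the map
$$v\longmapsto\bigl(\mathbb E_\theta H_{j,i}\text{ computed with prior }\Pi^v\bigr)_{j,i,\theta}$$
is a continuous self-map of $\mathcal V$.

Let $v$ be a fixed point and set $\Pi=\Pi^v$. Extend $v$ to $\Theta$ by $v_{j,i}(\theta)=\mathbb E_\theta H_{j,i}$. By (F1), each $D_k$ is continuous, so (6) also holds for $l=\infty$.

Fix $k\ge0$ and $i\ge1$ with $\bar g_{k,i}>0$, and drop these subscripts from $g,\bar g,F,\omega,H,\ell$. Then $0<F\le1$, and $\log F$ is $1$-Lipschitz for $\|\cdot\|_k$. Let
$$B=\{\theta\in\Theta:v_{k,i}(\theta)\ge\delta_i/2\}.$$
We bound $\int_BF\,d\Pi$ from both sides.

### B.4 The chain gives violators local mass

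By (6) and Lemma B.1,
$$\int F\,d\Pi\le\mathbb E\bigl[F(Y_{k-1})e^{\Delta_k}\bigr]\le C\,\mathbb EF(Y_{k-1}).$$

Suppose step $k$ accepts a type-$i$ proposal $\theta$, so that $v_{k,i}(\theta)>\delta_i$. With conditional probability at least $c\delta_i^8$, we then have $\Delta_{k+1}\le\delta_i^2/2$. On this event,
$$|v_{k,i}(Y_\infty)-v_{k,i}(\theta)|\le2^iD_k(\theta,Y_\infty)\le\delta_i/2.$$
Thus $Y_\infty\in B$ and $F(Y_\infty)\ge g(\theta)/e$. Using the definition of $\omega$,
$$
\begin{aligned}
\int_BF\,d\Pi&\ge c\,\delta_i^9\,\bar g\ \mathbb E\sum_\theta\omega(\theta\mid Y_{k-1})\,g(\theta)e^{-D_k(\theta,Y_{k-1})}\\
&\ge c\,\delta_i^9\,\bar g\ \mathbb EF(Y_{k-1})\ \ge\ c\,\delta_i^9\,\bar g\int F\,d\Pi.
\end{aligned}\tag{7}
$$

### B.5 Bayes' rule limits that mass

We estimate the diagnostics from $X_{2^k+1},\ldots,X_{2^{k+1}}$. For $j\le k-2$ and $i'\ge0$, let $\hat v_{j,i'}$ be the average of $H_{j,i'}$ over $2^{k-j-2}$ disjoint blocks of length $2^{j+2}$. Set all other entries of $\hat v$ to zero.

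Under $P_\theta$, the error $\hat v_{j,i'}-v_{j,i'}(\theta)$ has sub-Gaussian norm at most $C2^{-(k-j)/2}$ for every $j\le k$. This follows from Hoeffding's inequality for $j\le k-2$, and from boundedness otherwise. By the triangle inequality, $W_\theta=\|\hat v-v(\theta)\|_k$ has sub-Gaussian norm at most
$$C\sum_{j\le k}\sum_{i'\ge0}2^{-(k-j)/4-i'}\le C.$$
Hence $\mathbb E_\theta e^{W_\theta}\le C_1$ for a universal $C_1$.

Put $u=F(\hat v)$, so that $e^{-W_\theta}F(\theta)\le u\le e^{W_\theta}F(\theta)$. Under $P_\theta$, the variable $u$ is independent of $T^{(k)}$. Therefore $\mathbb E_\theta[u\,\ell(\theta)]\le C_1F(\theta)/M_i$, and Lemma A.2 gives
$$\frac{\delta_i}4\int\mathbb E_\theta\bigl[u\mathbf 1\{H>\delta_i/4\}\bigr]\Pi(d\theta)\le\frac{C_1}{M_i}\int F\,d\Pi.$$

For $\theta\in B$, we have $P_\theta(H>\delta_i/4)\ge\delta_i/4$, while $P_\theta(e^{W_\theta}>8C_1/\delta_i)\le\delta_i/8$. The integrand on the left is therefore at least $c\delta_i^2F(\theta)$ on $B$. It follows that
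$$\int_BF\,d\Pi\le\frac{C}{\delta_i^3M_i}\int F\,d\Pi.\tag{8}$$

### B.6 Completion of the proof

Since $0<\int F\,d\Pi\le1$, inequalities (7) and (8) give
$$\bar g\le C\delta_i^{-12}/M_i=(C/C_0)\delta_i.$$
Choose $C_0\ge C$. Then $v_{k,i}\le2\delta_i$ on $S_{k,i}$, which is also true when $\bar g_{k,i}=0$. By (F1), this proves (4).

For $2^{k+1}\le n<2^{k+2}$, decomposition (1) and Markov's inequality yield
$$P_\theta\bigl(L_n(\theta)>2M_i\rho_k\bigr)\le1/M_i+P_\theta(H_{k,i}=1)\le4\delta_i.$$
Finally, $\rho_k\le2R_{\lceil n/4\rceil}$. Choosing $i$ with $\delta/8<\delta_i\le\delta/4$ proves the theorem. ∎

For $J$ targets, take $\ell_{k,i}$ to be the average of their $J$ normalized losses. It remains bounded and continuous, with $\mathbb E_\theta\ell_{k,i}(\theta)\le1/M_i$. The same proof gives one prior for all $J$ targets, with $C$ multiplied by $J$.

## Appendix C. Adaptation and Consistency

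### C.1 A common transfer result

**Proposition C.1.** Theorem 3.2 remains true if the requirement $\varepsilon_r(n)\to0$ is replaced by the following condition: for every $r$ and every $\theta$ in the closure of $\Theta_r$ within $\Theta$,
$$P_\theta\bigl(\exists n\ge N:\ d(T_n,\theta)>\varepsilon_r(n)\bigr)\xrightarrow[N\to\infty]{}0.\tag{9}$$

*Proof.* We give each class a prior component for each time window, with larger weights for faster rates.

**Ordering the classes.** Write $s\preceq r$ if $\varepsilon_s(n)\le\varepsilon_r(n)$ eventually. This is a total preorder; denote its strict part by $\prec$. Put
$$a_r=1+\sum_{s\prec r}2^{-s}\in[1,2].$$
Then $a_s\le a_r$ implies $s\preceq r$, and $a_s>a_r$ implies $a_s\ge a_r+2^{-r}$.

**Choosing windows and nets.** We choose $n_1<n_2<\cdots$ and, for $r\le k$, finite $(2^{-k}/n_{k+1})$-nets $S_{r,k}\subset\Theta_r$. When $n_k$ is chosen, the finite set $O_k=\bigcup_{s\le l\le k-2}S_{s,l}$ is already known. Take $n_k$ large enough that the following hold for each $r\le k$.

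- **(a)** If $s\le5k$ and $a_s\le a_r$, then $\eta_s(n_k)\le e^{-3k}$ and $\varepsilon_s(n)\le\varepsilon_r(n)$ for all $n\ge n_k$.
- **(b)** Some event $G_{r,k}$ determined by $X_{1:n_k}$ has $P_\theta(G_{r,k})\ge1-2^{-k}$ for all $\theta\in\Theta_r$, and
$$P_{\theta'}\bigl(G_{r,k}\cap\{\exists n\ge n_k:d(T_n,\theta')>\varepsilon_r(n)\}\bigr)\le e^{-3k}\quad\text{for all }\theta'\in O_k.$$

Condition (a) is available by (2). For (b), points $\theta'$ in the closure of $\Theta_r$ are handled by (9). Any other $\theta'\in O_k$ has TV distance $\gamma>0$ from $\Theta_r$. Take a finite $\gamma/3$-net $\{\theta_j\}$ of $\Theta_r$ and sets $A_j$ with $\theta_j(A_j)-\theta'(A_j)\ge\gamma$. Consider the event that some $A_j$ has empirical frequency at least $\theta'(A_j)+\gamma/3$. By Hoeffding's inequality, its probability tends to one uniformly on $\Theta_r$ and to zero under $\theta'$. Intersect these events over the finitely many such $\theta'$.

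**The fixed point.** For each $r\le k$, let $q_{r,k}$ be a probability vector on $S_{r,k}$, and let $U_{r,k}$ be the uniform one. Define
$$\pi^q=\sum_{1\le r\le k}w_{r,k}(q_{r,k}+U_{r,k}),\qquad w_{r,k}=2^{-r}e^{-a_rk}.$$
This prior has mass at most $2$, charges every point of a dense set, and depends continuously on $q$ in $\ell^1$. Using its posterior, put
$$V_{r,k}(\theta)=\mathbb E_\theta\Bigl[\mathbf 1_{G_{r,k}}\max_{n_k\le n<n_{k+1}}\Pi_n\{\theta':d(T_n,\theta')>\varepsilon_r(n)\}\Bigr].$$
By (F2) and (F3), this is continuous in $q$.

Apply the map of Nash (1951) in each factor of the product of simplices:
$$q_{r,k}\longmapsto\frac{q_{r,k}+f_{r,k}}{1+\sum_{\theta\in S_{r,k}}f_{r,k}(\theta)},\qquad f_{r,k}=\Bigl(V_{r,k}-\int V_{r,k}\,dq_{r,k}\Bigr)_+.$$
Schauder–Tychonoff supplies a fixed point. Some point charged by $q_{r,k}$ has $f_{r,k}=0$, and the fixed-point equation there forces $\sum f_{r,k}=0$. Hence
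$$\max_{S_{r,k}}V_{r,k}=\int V_{r,k}\,dq_{r,k}.\tag{10}$$

**Bounding the errors.** Let
$$\beta_{r,k}=\int P_{\theta'}\bigl(G_{r,k}\cap\{\exists n\ge n_k:d(T_n,\theta')>\varepsilon_r(n)\}\bigr)\,\pi^q(d\theta').$$
Split the components $(s,l)$ of $\pi^q$ into three groups.

1. Those with $l\le k-2$, or with $s\le5k$ and $a_s\le a_r$, contribute at most $2e^{-3k}$ by (a) and (b).
2. Those with $s>5k$ have total mass at most $2\cdot2^{-5k}\le2e^{-3k}$.
3. All others have $l\ge k-1$ and $a_s\ge a_r+2^{-r}$. Their mass is at most $Ce^{-(a_r+2^{-r})k}$.

Therefore $\beta_{r,k}/w_{r,k}\le C2^re^{-2^{-r}k}$. Since $\pi^q\ge w_{r,k}q_{r,k}$, Lemma A.2 with $u=1$ gives
$$\int V_{r,k}\,dq_{r,k}\le\inf_{t>0}\Bigl(t+\frac{\beta_{r,k}}{t\,w_{r,k}}\Bigr)\le C2^{r/2}e^{-2^{-r-1}k}.$$
By (10) and (F1), the same bound plus $2^{-k}$ holds for $V_{r,k}$ throughout $\Theta_r$.

If $d(T_n,\theta)\le\varepsilon_r(n)$, then $d(\theta',\theta)>2\varepsilon_r(n)$ implies $d(T_n,\theta')>\varepsilon_r(n)$. Thus, for $k_0\ge r$, the left side of (3) at $N=n_{k_0}$ is at most
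$$\eta_r(n_{k_0})+\sum_{k\ge k_0}\Bigl(2\cdot2^{-k}+C2^{r/2}e^{-2^{-r-1}k}\Bigr),$$
which tends to zero. ∎

### C.2 Proof of Theorem 3.2

We verify (9). Let $\theta_j\in\Theta_r$ converge to $\theta\in\Theta$. Since $\theta$ belongs to some $\Theta_s$ and all rates vanish, Lemma A.1 gives $d(\theta_j,\theta)\to0$. For finite $N'\ge N$ and $\xi>0$, letting $j\to\infty$ and using (F1) yields
$$P_\theta\bigl(\exists n\in[N,N']:\ d(T_n,\theta)>\varepsilon_r(n)+\xi\bigr)\le\eta_r(N).$$
Let $\xi\downarrow0$ and $N'\to\infty$, and apply Proposition C.1. ∎

### C.3 Proof of Theorem 3.3

Assume statement 1. Write $\Theta$ as an increasing union of totally bounded sets $\Theta^{(N)}$, and define
$$\Theta_{i,N}=\bigl\{\theta\in\Theta^{(N)}:P_\theta(d(T_m,\theta)>1/i)\le1/4\text{ for all }m\ge N\bigr\}.$$
For each $i$, these sets cover $\Theta$.

Apply Lemma A.3 to $\lfloor\sqrt n\rfloor$ blocks of size $\lfloor\sqrt n\rfloor$. On $\Theta_{i,N}$, for $n\ge N^2$, the resulting estimator has error above $3/i$ with probability at most $e^{-\lfloor\sqrt n\rfloor/8}$. This bound is summable. The nonempty sets $\Theta_{i,N}$, with constant rates $3/i$, therefore satisfy (2). They satisfy (9) because every $\theta$ lies in some $\Theta_{i,N'}$.

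Proposition C.1 gives $\mathbb E_\theta\sup_{n\ge N}\Pi_n\{\theta':d(\theta',\theta)>6/i\}\to0$ for every $\theta$ and $i$. This proves statement 2.

Conversely, assume statement 2 and put $\bar d=\min\{1,d\}$. From a fixed dense sequence in $E$, let $T_n$ be the first point that minimizes $y\mapsto\int\bar d(y,\theta')\,\Pi_n(d\theta')$ to within $1/n$. Then
$$\bar d(T_n,\theta)\le2\int\bar d(\theta',\theta)\,\Pi_n(d\theta')+1/n\to0$$
almost surely. ∎

## Appendix D. The Iterated Logarithm: Proof of Theorem 3.4

**Upper bound.** For large $k$, split the first $2^k$ observations into $b_k=\lceil16\log k\rceil$ blocks of size $s_k=\lfloor2^k/b_k\rfloor$. On each block, use an estimator with risk at most $2R_{s_k}$. Its error exceeds $8R_{s_k}$ with probability at most $1/4$.

Lemma A.3 gives error at most $24R_{s_k}$, except with probability $k^{-2}$. Use this estimate for all $n\in[2^k,2^{k+1})$. For large $n$ we have $s_k\ge m(n)$, so (2) holds on $\Theta$ with rate $24R_{m(n)}$. Apply Theorem 3.2 with every $\Theta_r=\Theta$.

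**Lower bound.** Every prior on this countable model has an atom $\theta_0$, of mass $w>0$. By reflection, assume $\theta_0<1$. Put $n_k=25^k$ and $r_k=\frac14\sqrt{\log\log n_k/n_k}$. For large $k$, choose a rational $\theta_k\in[\theta_0+2r_k,\theta_0+3r_k]$, and let $B_k=[\theta_k-r_k,\theta_k+r_k]$.

We have $B_k\subset[\theta_0+r_k,\theta_0+4r_k]$ and $r_{k+1}/r_k\to1/5$. These intervals are therefore eventually disjoint, so $\Pi(B_k)\le1/k$ for infinitely many $k$.

Let $\bar X$ be the mean of the first $n_k$ observations. With $P_{\theta_k}$-probability tending to one, $|\bar X-\theta_k|\le r_k$. On that event, every likelihood ratio against $\theta_0$ is at most
$$e^{n_k(\bar X-\theta_0)^2/2}\le e^{8n_kr_k^2}=\sqrt{k\log25}.$$
Along the chosen subsequence, it follows that $\Pi_{n_k}(B_k)\le\sqrt{k\log25}/(wk)\to0$. ∎

## Appendix E. Dominated Models: Proof of Theorem 3.5

A dominated family has a countable subfamily with the same common null sets (Halmos and Savage, 1949). Apply this to the $n$-sample laws for every $n$, and let $q_0$ be a discrete probability charging all the selected parameters.

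For a discrete probability $q$ on $\Theta$, use the prior $\pi^q(\theta)=(q(\theta)+q_0(\theta))/K(\theta)$. Its marginal $m_n$ is positive almost surely under every $P_\theta$. Define
$$b_n=\sum_\theta\pi^q(\theta)\,p_\theta^n\,\mathbf 1\{d(T_n,\theta)>\varepsilon_n\},\qquad \Psi(q)=\sum_{n\ge1}n\int\sqrt{b_nm_n}\,d\lambda^n.$$
We have $\int m_n\le2$ and $\int b_n\le2n^{-6}$. By Cauchy–Schwarz, the series converges uniformly and $\Psi\le4$. Each term is continuous in $q\in\ell^1(\Theta)$, so $\Psi$ is continuous.

Ekeland's principle states that a bounded continuous function on a complete metric space has a point from which it increases by at most the distance moved (Ekeland, 1974). Thus some $q$ satisfies $\Psi(q')\le\Psi(q)+\|q'-q\|_1$ for every discrete probability $q'$.

Fix $\theta$, and let $q'$ be $(1-t)q$ plus mass $t$ at $\theta$. Its densities satisfy
$$b_n'\ge(1-t)b_n,\qquad m_n'\ge(1-t)\bigl(m_n+tp_\theta^n/K(\theta)\bigr).$$
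Consequently,
$$(1-t)\sum_nn\int\sqrt{b_n}\Bigl(\sqrt{m_n+tp_\theta^n/K(\theta)}-\sqrt{m_n}\Bigr)d\lambda^n\le\Psi(q')-(1-t)\Psi(q)\le6t.$$
Divide by $t$ and let $t\downarrow0$. Fatou's lemma gives
$$\sum_nn\,\mathbb E_\theta\sqrt{b_n/m_n}\le12K(\theta).$$
The ratio $b_n/m_n\le1$ is the posterior probability of $\{\theta':d(T_n,\theta')>\varepsilon_n\}$. The quantity in the theorem is therefore at most
$$\sum_{n\ge N}\bigl(\mathbb E_\theta[b_n/m_n]+K(\theta)n^{-6}\bigr)\le14K(\theta)/N.\qquad∎$$

For the first consequence in Section 3.4, apply Lemma A.3 with $\lceil48\log n\rceil$ blocks. This gives $\varepsilon_n=24R_{\lfloor n/\lceil48\log n\rceil\rfloor}$ for large $n$, and a constant $K$ covers the remaining $n$. For the second, take a majority vote of a consistent label estimator over $\lfloor\sqrt n\rfloor$ blocks of size $\lfloor\sqrt n\rfloor$. At each $\theta$, its error probability is eventually at most $e^{-\lfloor\sqrt n\rfloor/8}$, so the theorem applies with $\varepsilon_n=0$ and a finite $K(\theta)$.
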